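# A SHARP THRESHOLD FOR MODAL APPROXIMATION WITH VANISHING DIFFUSIVITY, WITH APPLICATIONS TO IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate the Dirichlet problem for $v_t=\varepsilon(av_x)_x+bv_x$ on an interval by $N$ sine modes, where $a$ and $b$ are positive $C^1$ functions, and determine all limits of the scheme as $\varepsilon\to0$ and $N\to\infty$ together. The limits hold in the norm resolvent sense. They are transport equations in which an explicit fraction of the outflow re-enters at the inflow. The correct limit is obtained if and only if $\varepsilon N\log N\to\infty$. For least-squares identification from $L_2$ observations, we find the limit of the approximate problems and the sharp lower bound on the admissible diffusivities that guarantees convergence for all data. Without such a bound, the estimates can accumulate only at global maximizers of the true criterion for suitable data.

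**1. Introduction.** In fitting a transport model to data one may not know whether diffusion is present at all. It is then natural to let the search include zero diffusivity. Banks and Kunisch [2, Example 4.4] approximate $v_t=q_1v_{xx}+q_2v_x$ by the first $N$ sine functions. Their convergence results assume, in hypothesis (HQ), that $q_1$ is bounded away from zero. Yet the approximating equations are well defined and stable for every $q_1\ge0$. We ask what these equations approximate, and what least squares identifies, when (HQ) is dropped.

We treat the more general problem
$$v_t=\varepsilon(av_x)_x+bv_x,\quad 0<x<\pi,\qquad v(t,0)=v(t,\pi)=0,\tag{1.1}$$
with $a,b$ positive and $C^1$. As $\varepsilon\to0$, its solutions tend to those of $v_t=bv_x$ with the inflow condition $v(t,\pi)=0$. We prove that the modal solutions instead follow $v_t=bv_x$ with the boundary condition
$$\sqrt{b(\pi)}\,v(t,\pi)=\rho^N\sqrt{b(0)}\,v(t,0),$$
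where
$$\rho^N=(-1)^{N+1}\exp\Big\{-\frac{\varepsilon N\log N}{\pi}\Big(\frac{a(0)}{b(0)}+\frac{a(\pi)}{b(\pi)}\Big)\Big\}.\tag{1.2}$$
The scheme thus recirculates part of the outflow. It is accurate even for unbounded mesh Péclet numbers, provided they are $o(\log N)$. In the window $\varepsilon\sim1/(N\log N)$, the diffusivity acts as a recirculation coefficient which the model does not possess, and least squares can fit this coefficient to the data.

The closest earlier work is that of Gottlieb and Orszag [7]. They showed that the sine Galerkin method for constant-coefficient advection, with $\varepsilon=0$, is stable but not convergent, and they observed different limits for even and odd $N$. The parity effect in (1.2) is therefore theirs. Cunden, Ligabò and Susca [5] study the same truncated derivative in a semiclassical limit. Fischer, Burgarth and Lonigro [6] show that truncations of semibounded self-adjoint operators select a Friedrichs extension. That result does not apply to (1.1).

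The joint limit in mesh size $h$ and diffusivity has recently been studied for finite elements by Bouck and Walkington [3]. Their Example 1.1, a stationary constant-coefficient problem with linear elements, has two wrong weak limits at the scale $\varepsilon\sim h^2$. For modes the scale is different, and the wrong limits are strong. On the identification side, the variational theory of Banks and Ito [1] retains coercivity uniformly in the parameter. We know of no earlier result giving the logarithmic threshold, the law (1.2), or the limiting identification problem.

The problems are formulated in § 2. In § 3 we find $|\rho^N|$ by an energy identity whose weight varies on a logarithmic scale. There we exchange a multiplier for its conjugate function under a Fourier projection, a device familiar from commutator estimates such as [4]. In § 4 we find the sign by counting eigenvalues and prove the approximation theorems. These are applied to identification in § 5.

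We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the real space $X=L_2(0,\pi)$, which is complexified when spectra are discussed. Operator norms are also denoted by $\|\cdot\|$. Sobolev spaces are denoted by $H^i$, and $d(x)=\min(x,\pi-x)$.

**2. The identification problem and its approximation.** We make the following hypotheses.

(H1) The parameter $q=(\varepsilon,a,b)$ lies in $Q=[0,1]\times\mathcal C$. Here $\mathcal C$ is a compact subset of $C^1[0,\pi]^2$ consisting of pairs of strictly positive functions.

(H2) The initial state $z$ lies in $X$. The map $F:[0,t^*]\times X\to X$ is continuous, and Lipschitz in its second argument uniformly in the first.

(H3) The numbers $\ell_N\in[0,1]$ satisfy $\ell_N\to0$ and $\ell_NN\log N\to\kappa_*\in[0,\infty]$.

Fix $\omega\ge1$ with $\|b'\|_\infty\le2\omega$ on $\mathcal C$. Let $P^N$ be the orthogonal projection onto $X^N=\operatorname{span}\{\sin kx:1\le k\le N\}$. Put
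$$L(q)u=\varepsilon(au')'+bu',\qquad A^N(q)=P^NL(q)|_{X^N}.$$
For $u\in X^N$ we have
$$\langle A^N(q)u,u\rangle=-\varepsilon\int au'^2-\tfrac12\int b'u^2\le\omega\|u\|^2.\tag{2.1}$$
The modal state $v^N(t;q)$ solves $\dot v=A^N(q)v+P^NF(t,v)$, $v(0)=P^Nz$. We write (1.2) as
$$\rho^N(q)=(-1)^{N+1}e^{-\beta(q)\varepsilon N\log N},\qquad \beta(q)=\frac1\pi\Big(\frac{a(0)}{b(0)}+\frac{a(\pi)}{b(\pi)}\Big).$$

For $|\rho|\le1$ define $B(b,\rho)u=bu'$ on the domain
$$\{u\in H^1:\ \sqrt{b(\pi)}\,u(\pi)=\rho\sqrt{b(0)}\,u(0)\}.$$
Integration by parts shows that $B(b,\rho)-\omega$ is dissipative. For $\lambda>\omega$ the resolvent is given by one quadrature. It is compact and depends continuously in norm on $(b,\rho)$.

The semigroup generated by $B(b,\rho)$ carries values to the left along characteristics. On leaving at $0$ they re-enter at $\pi$, multiplied by $\rho\sqrt{b(0)/b(\pi)}$. The transit time is $\tau(b)=\int_0^\pi dx/b$.

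We enlarge the parameter set to
$$\hat Q=\{(q,\rho)\in Q\times[-1,1]:\varepsilon\rho=0\}.$$
Let $A(q,\rho)$ be $L(q)$ on $H^2\cap H^1_0$ if $\varepsilon>0$, and $B(b,\rho)$ if $\varepsilon=0$. Let $v(t;q,\rho)$ be the mild solution of $\dot v=A(q,\rho)v+F(t,v)$, $v(0)=z$. The state of the true model is $v(t;q,0)$.

Given finitely many observations $\hat y_i\in X$ at times $t_i\in(0,t^*]$, set
$$J(q,\rho)=\sum_i\|v(t_i;q,\rho)-\hat y_i\|^2,\qquad J^N(q)=\sum_i\|v^N(t_i;q)-\hat y_i\|^2.$$
The identification problem and its approximations are as follows.

(ID) Minimize $J(q,0)$ over $Q$.

(ID$^N$) Minimize $J^N(q)$ over $Q^N=[\ell_N,1]\times\mathcal C$.

Since $J^N$ is continuous, (ID$^N$) has a solution. The choice $\ell_N=0$ is the unrestricted search.

**3. Estimates for the modal equations.** Throughout this section $N\to\infty$ through an infinite set of integers, and
$$q^N=(\varepsilon_N,a_N,b_N)\to\bar q=(0,\bar a,\bar b)\ \text{ in }Q,\qquad \kappa_N:=\varepsilon_NN\log N\to\kappa\in[0,\infty].$$
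We consider $u_N\in X^N$ such that $u_N$ and $g_N=A^N(q^N)u_N$ are bounded in $X$. The index $N$ is usually omitted, and $C$ denotes constants independent of $N$. We use freely the inequalities $\|u\|\le\|u'\|$ and $\|u''\|\le N\|u'\|$ on $X^N$.

Let $\Pi^N$ be the orthogonal projection onto $\operatorname{span}\{\cos kx:0\le k\le N\}$. For $\phi\in H^1$ we have $\langle\phi',\sin kx\rangle=-k\langle\phi,\cos kx\rangle$, so that
$$(\Pi^N\phi)'=P^N\phi',\qquad\|(I-\Pi^N)\phi\|\le N^{-1}\|\phi'\|.\tag{3.1}$$
We first separate $u$ into a profile $w$ and a remainder $r$.

LEMMA 3.1. *Let $w=b^{-1}\Pi^N(bu+\varepsilon au')$, $r=u-w$ and $\delta=(\varepsilon+N^{-1})\|u'\|$. Then*
$$\varepsilon\|u'\|^2\le C,\qquad\|w\|_{H^1}\le C,\qquad\|r\|\le C\delta,\qquad\|bw'-g\|\le C\delta+o(1).$$

*Proof.* The first bound follows from (2.1), and it shows that $w$ is bounded in $X$. By (3.1), $(bw)'=g+P^N(b'u)$, which gives the second. The third follows from (3.1) and
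$$br=(I-\Pi^N)(bu)-\varepsilon\Pi^N(au').$$
Finally, $bw'-g=P^N(b'r)-(I-P^N)(b'w)$. The last term tends to zero because $\{b'w\}$ is precompact in $X$. ∎

We next construct the weights. Let $\sigma=a/b$ and let $M=M_N\to\infty$ be integers. Put
$$Z(x)=\frac1{\log M}\sum_{m=1}^M\sigma_me^{imx},\qquad\sigma_m=\frac2\pi\int_0^\pi\sigma\sin mx\,dx,\qquad\xi=\operatorname{Re}Z.$$
Thus $\operatorname{Im}Z=P^M\sigma/\log M$. Integration by parts gives
$$\sigma_m=\frac{2}{\pi m}\big(\sigma(0)-(-1)^m\sigma(\pi)\big)+\frac{e_m}{m},\qquad\sum_me_m^2\le C.$$
It follows that
$$|Z|\le C_0,\qquad\|Z'\|\le\frac{C\sqrt M}{\log M},\qquad\|Z'\|_\infty\le\frac{CM}{\log M},$$
where $C_0$ depends only on $\mathcal C$. It also follows that
$$Z(0)\to\xi_0:=\frac{2\bar a(0)}{\pi\bar b(0)},\qquad Z(\pi)\to\xi_\pi:=-\frac{2\bar a(\pi)}{\pi\bar b(\pi)}.$$
Note that $\xi_0-\xi_\pi=2\beta(\bar q)$. The usual bounds for partial sums and tails of $\sum m^{-1}\sin mx$ give
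$$|P^M\sigma|\le C,\qquad|P^M\sigma-\sigma|\le\frac{C}{Md(x)}+\frac C{\sqrt M}.\tag{3.2}$$

Fix a real polynomial $p$ of degree at most $n$, where $n\ge1$, and write $p(Z)=\theta+i\eta$. Constants may now depend on $p$. There are real numbers $p_m$ such that
$$\theta=\sum_{m=0}^{nM}p_m\cos mx,\qquad\eta=\sum_{m=0}^{nM}p_m\sin mx.$$
Taylor's formula gives, uniformly in $x$,
$$\theta=p(\xi)+O(\log^{-2}M),\qquad\eta=\frac{p'(\xi)P^M\sigma}{\log M}+O(\log^{-3}M).\tag{3.3}$$
In particular $\|\eta\|_\infty\le C/\log M$. Moreover $\theta'$ satisfies the same bounds as $Z'$, and $\theta(0)\to p(\xi_0)$, $\theta(\pi)\to p(\xi_\pi)$.

LEMMA 3.2. *Suppose $nM\le N/2$. For $u=\sum_{k\le N}c_k\sin kx$ put $\tilde u=\sum_{N-nM<k\le N}c_k\cos kx$ and $\Gamma=\langle Lu-g,\eta\tilde u\rangle$. Then $\|\tilde u\|\le2\|u'\|/N$, and*
$$\varepsilon\int a\theta u'^2+\Gamma+\tfrac12\big[b\theta w^2\big]_0^\pi=O\Big(\frac{\delta\sqrt M+\delta^2M}{\log M}\Big)+o(1).\tag{3.4}$$

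*Proof.* The bound on $\tilde u$ holds because only frequencies $k>N/2$ occur in it.

If $k\le N-nM$, then $\theta\sin kx\in X^N$. If $N-nM<k\le N$, then
$$\theta\sin kx-\eta\cos kx=\sum_mp_m\sin(k-m)x\in X^N.$$
Hence $\theta u-\eta\tilde u\in X^N$. Since $Lu-g$ is orthogonal to $X^N$, we get $\Gamma=\langle Lu-g,\theta u\rangle$. Integrating by parts,
$$\varepsilon\int a\theta u'^2+\Gamma=-\int\theta gu-\varepsilon\int a\theta'uu'-\tfrac12\int(b\theta)'u^2.$$
We insert $u=w+r$ and use $\int(b\theta)'w^2=[b\theta w^2]_0^\pi-2\int b\theta ww'$. The left side of (3.4) then equals
$$\int\theta w(bw'-g)-\int\theta gr-\varepsilon\int a\theta'(w+r)u'-\tfrac12\int(b\theta)'(2wr+r^2).$$
The functions $w$ and $\theta$ are uniformly bounded, and $\varepsilon\|u'\|\le\delta$. By Lemma 3.1, this expression is at most
$$C\delta(1+\|\theta'\|)+C\delta^2(1+\|\theta'\|_\infty)+o(1)$$
in absolute value. The bounds on $\theta'$ give (3.4). ∎

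To evaluate $\Gamma$ we need to know where the energy of $u'$ lies.

LEMMA 3.3. *Let $h_N=\Pi^Nh_N$ be bounded in $X$, and suppose $\|P^N(b_Nh_N)\|\to0$. Then for each $K>0$ and $\gamma\in(0,1)$,*
$$\int_{d(x)<K/N}h_N^2\to0,\qquad\|\Pi^{\lfloor(1-\gamma)N\rfloor}h_N\|\to0.$$

*Proof.* Given $\alpha>0$, choose a cosine polynomial $\psi$ with $\|1-\bar b\psi\|_\infty<\alpha$. For large $N$, every $\phi\in X^{\lfloor(1-\gamma)N\rfloor}$ satisfies $\psi\phi\in X^N$. Therefore
$$|\langle h,\phi\rangle|\le|\langle bh,\psi\phi\rangle|+C\alpha\|\phi\|\le(o(1)+C\alpha)\|\phi\|.$$
It follows that
$$\|P^{\lfloor(1-\gamma)N\rfloor}h_N\|\to0\quad\text{for every }\gamma\in(0,1).\tag{3.5}$$

Let $W_N(y)=N^{-1/2}h_N(y/N)$ for $0<y<\pi N$, and $W_N(y)=0$ for larger $y$. Since $\|h'\|\le N\|h\|$, these functions are bounded in $H^1(0,\pi N)$. Let $W$ be a weak cluster point in $L_2(0,\infty)$.

For $\chi\in C_c^\infty(0,1)$ consider the sums $N^{-1}\sum_k\chi(k/N)\sin(ky/N)$ on $(0,\pi N)$. They converge pointwise to $\int\chi(s)\sin sy\,ds$. By summation by parts they are bounded by $C/(1+y)$, so their extensions by zero converge in $L_2(0,\infty)$. Their inner products with $W_N$ equal
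$$\Big\langle h_N,\ N^{-1/2}\sum_k\chi(k/N)\sin kx\Big\rangle,$$
which tends to zero by (3.5). Thus the sine transform of $W$ vanishes on $(0,1)$. The same argument with cosines and $\chi\in C_c^\infty(1,\infty)$ shows that the cosine transform of $W$ vanishes on $(1,\infty)$.

The function $\hat W(s)=\int_0^\infty W(y)e^{isy}dy$ lies in the Hardy class $\mathcal H^2$ of the upper half-plane. Its boundary values are real for $|s|<1$ and imaginary for $|s|>1$. Hence $\hat W^2\in\mathcal H^1$ has real boundary values. Being their Poisson integral, it is real and analytic, and so it vanishes. Thus $W=0$. (This is a form of the injectivity of the finite Hilbert transform on $L_2$; compare [9].)

The $H^1$ bound now gives $W_N\to0$ in $L_2(0,K)$. Together with the reflection $x\mapsto\pi-x$, this proves the first assertion.

For the second, take an even $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[0,1-\gamma]$. Let $\chi_c$ and $\chi_s$ be the operators which multiply the $k$th cosine and sine coefficient, respectively, by $\chi(k/N)$. Their kernels are $\mathcal K(x-y)\pm\mathcal K(x+y)$, where
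$$\mathcal K(x)=\frac1{2\pi}\sum_{k\in\mathbb Z}\chi(k/N)e^{ikx}.$$
Two summations by parts give, for $x,y\in(0,\pi)$,
$$|\mathcal K(x+y)|\le CN\big(1+Nd(x)+Nd(y)\big)^{-2}.$$
The Hilbert–Schmidt norm of $\chi_c-\chi_s$ is therefore at most $C$. It is at most $C/K$ when $y$ is restricted to $d(y)\ge K/N$. Consequently
$$\|\chi_ch\|\le\|\chi_sh\|+C\|h\|_{L_2(d<K/N)}+C/K.$$
The first two terms on the right tend to zero, by (3.5) and the first assertion. Since $K$ is arbitrary and $\|\Pi^{\lfloor(1-\gamma)N\rfloor}h\|\le\|\chi_ch\|$, the proof is complete. ∎

We can now determine the boundary condition up to sign. We set $e^{-\infty}=0$.

PROPOSITION 3.1. *Under the assumptions of this section, $\delta\to0$ and*
$$\bar b(\pi)w(\pi)^2-e^{-2\kappa\beta(\bar q)}\,\bar b(0)w(0)^2\to0.\tag{3.6}$$

*Proof.* *Case $\kappa=\infty$.* Take $M=\lfloor\min(N,1/\varepsilon)^{1/2}\rfloor$ and $p(\xi)=(\xi-\xi_0)^2$. By Lemma 3.1,
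$$\delta^2M\le C\Big(\varepsilon+\frac1{\varepsilon N^2}\Big)M\le C\Big(\sqrt\varepsilon+\frac{\log N}{\kappa_N\sqrt N}\Big)\to0.$$
Thus $\delta\to0$, and the right side of (3.4) tends to zero.

Since $\|Lu-g\|\le\|Lu\|\le C(1+\varepsilon N)\|u'\|$, we have
$$|\Gamma|\le\frac{C(1+\varepsilon N)\|u'\|^2}{N\log M}\le\frac C{\varepsilon N\log M}+\frac C{\log M}.$$
For large $N$, the quantity $\varepsilon N\log M$ is at least $\kappa_N/3$ if $\varepsilon N\le1$, and at least $\log M$ otherwise. Hence $\Gamma\to0$.

By (3.3), $\theta\ge-C\log^{-2}M$, so the first term of (3.4) is at least $-o(1)$. Also $\theta(0)\to0$ and $\theta(\pi)\to4\beta(\bar q)^2>0$. It follows from (3.4) that $w(\pi)\to0$, which is (3.6).

*Case $\kappa<\infty$.* Now $\varepsilon N\to0$. Introduce
$$d\mu=\frac{au'^2\,dx}{N\log N},\qquad E=\mu([0,\pi]),\qquad\Lambda^2=(1+E)N\log N.$$
Then $\kappa_NE\le C$ and $\delta^2\le CE\log N/N$. We do not yet know that $E$ is bounded. We do have
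$$\|\varepsilon(au')'-g\|\le C(\varepsilon N\|u'\|+1)=o(\Lambda).\tag{3.7}$$
Since $P^N(bu')=P^N(g-\varepsilon(au')')$, Lemma 3.3 applies to $h=u'/\Lambda$.

Fix $p$ and $\gamma\in(0,1/2)$, and take $M=\lfloor\gamma N/n\rfloor$. Below, the constants in $O(\cdot)$ depend on $p$ but not on $\gamma$, while the $o$-terms may depend on both. The right side of (3.4) is $O(\gamma E)+o(1+E)$. Its first term on the left is $\kappa_N\int p(\xi)\,d\mu+o(1)$, by (3.3).

We turn to $\Gamma$. For $N-nM<k\le N$ we have $|N/k-1|\le2\gamma$. By Lemma 3.3, the remaining frequencies contribute $o(\Lambda)$ to $u'$. Hence
$$\|N\tilde u-u'\|\le2\gamma\|u'\|+o(\Lambda).$$
Together with (3.7) and $\|\eta\|_\infty\le C/\log M$, this yields
$$\Gamma=\frac1N\int b\eta u'^2+O(\gamma E)+o(1+E).$$
By (3.3),
$$\frac1N\int b\eta u'^2=\frac{\log N}{\log M}\int\Big(p'(\xi)\frac{P^M\sigma}{\sigma}+O(\log^{-2}M)\Big)d\mu.$$
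By (3.2), the quotient $P^M\sigma/\sigma$ is bounded, and it differs from $1$ by at most $CN/(KM)+o(1)$ where $d\ge K/N$. The set where $d<K/N$ has $\mu$-measure $o(1+E)$, by Lemma 3.3. Since $K$ is arbitrary and $N/M$ is bounded, the last display equals $\int p'(\xi)\,d\mu+o(1+E)$.

Thus (3.4) becomes
$$\int\big(\kappa_Np(\xi)+p'(\xi)\big)\,d\mu+\tfrac12p(\xi_\pi)\bar b(\pi)w(\pi)^2-\tfrac12p(\xi_0)\bar b(0)w(0)^2=O(\gamma E)+o(1+E).\tag{3.8}$$

First take $p(\xi)=\xi$. Since $\kappa_NE\le C$, we find $E\le C+C\gamma E+o(1+E)$. Choosing $\gamma$ small shows that $E$ is bounded. In particular $\delta\to0$.

Next, given $\alpha>0$, choose $p$ within $\alpha$ of $e^{-\kappa\xi}$ in $C^1[-C_0,C_0]$. The integral in (3.8) is then at most $(1+\kappa)\alpha E+o(1)$ in absolute value. Let $N\to\infty$, then $\gamma\to0$, and then $\alpha\to0$. We obtain
$$e^{-\kappa\xi_\pi}\bar b(\pi)w(\pi)^2-e^{-\kappa\xi_0}\bar b(0)w(0)^2\to0.$$
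Since $\xi_0-\xi_\pi=2\beta(\bar q)$, this is (3.6). ∎

**4. Approximation theorems.** In this section $N$ may again run through any infinite set of integers. By compactness, every sequence $(q^N,\rho^N(q^N))$ has a convergent subsequence, so the theorems describe all limits of the scheme.

THEOREM 4.1. *Assume* (H1). *Let $q^N\to q=(0,a,b)$ in $Q$ and $\rho^N(q^N)\to\rho$. Then for every $\lambda>\omega$,*
$$\big\|(\lambda-A^N(q^N))^{-1}P^N-(\lambda-B(b,\rho))^{-1}\big\|\to0.$$

*Proof.* It suffices to find, within any subsequence, a further one along which the conclusion holds. We may therefore assume that $N$ has fixed parity and that $\kappa_N\to\kappa$. Then $|\rho|=e^{-\kappa\beta(q)}$. Put
$$R_N=(\lambda-A^N(q^N))^{-1}P^N,\qquad R^\pm=(\lambda-B(b,\pm|\rho|))^{-1}.$$

*Step 1: a subsequence of $R_N$ converges in norm to $R^+$ or to $R^-$.* By (2.1), $\|R_N\|\le(\lambda-\omega)^{-1}$. We may thus assume that $R_N\to R$ in the weak operator topology.

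Let $f_N\rightharpoonup f$ and $u_N=R_Nf_N$. Then $g_N=\lambda u_N-P^Nf_N$ is bounded, so § 3 applies. By Lemma 3.1 and Proposition 3.1, every subsequence has a further one along which $w_N$ converges uniformly and weakly in $H^1$ to some $u$, and $u_N\to u$ in $X$. The same results give
$$bu'=\lambda u-f,\qquad b(\pi)u(\pi)^2=\rho^2b(0)u(0)^2.$$
Hence $u=R^+f$ or $u=R^-f$.

Taking $f_N=f$, we see that $R_N\to R$ strongly and that $X=\ker(R-R^+)\cup\ker(R-R^-)$. A vector space is not the union of two proper subspaces, so $R=R^+$ or $R=R^-$. Taking $f=0$, we see that $R_Nf_N\to0$ whenever $f_N\rightharpoonup0$.

Since $R$ is compact, for any $f_N\rightharpoonup f$ we now have
$$(R_N-R)f_N=(R_N-R)(f_N-f)+(R_N-R)f\to0.$$
Every bounded sequence has a weakly convergent subsequence, so $\|R_N-R\|\to0$. If $\kappa=\infty$, then $R^+=R^-$ and the proof is finished.

*Step 2: the sign, for $\kappa<\infty$.* For $0\le s\le1$ put
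$$q^N(s)=(s\varepsilon_N,\ a_N,\ 1-s+sb_N),\qquad q(s)=(0,\ a,\ 1-s+sb).$$
We may enlarge $\mathcal C$ to contain these coefficients without changing $\omega$. Define $R_N(s)$ and $R^\pm(s)$ as above, with $e^{-s\kappa\beta(q(s))}$ in place of $|\rho|$. All of them are norm continuous in $s$.

Applying Step 1 to $q^N(s_N)$ for arbitrary convergent sequences $s_N$, we get
$$\sup_s\min_\pm\|R_N(s)-R^\pm(s)\|\to0.$$
The operators $R^+(s)$ and $R^-(s)$ have different ranges. By compactness of $[0,1]$, the norm of their difference is bounded away from zero. By connectedness, for each large $N$ the minimum is attained with the same sign for all $s$.

It remains to find this sign at $s=0$. There $A^N=P^N\,d/dx$ is a real skew-symmetric $N\times N$ matrix. Its nonzero eigenvalues occur in pairs $\pm\zeta$. The number of its eigenvalues in $|\zeta|<1/2$ therefore has the parity of $N$.

The skew-adjoint operator $B(1,1)$ has the simple eigenvalues $2ki$, $k\in\mathbb Z$, one of which lies in this disc. The operator $B(1,-1)$ has the eigenvalues $(2k+1)i$, none of which does. Under norm convergence of resolvents, the total multiplicity inside a contour that avoids the limit spectrum is eventually that of the limit [8, Chap. IV, § 3]. Hence the sign is $+$ for odd $N$ and $-$ for even $N$, in agreement with $\rho$. ∎

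COROLLARY 4.1. *In the setting of Theorem 4.1, the eigenvalues of $A^N(q^N)$ converge on bounded sets to the roots of*
$$e^{\zeta\tau(b)}=\rho\sqrt{b(0)/b(\pi)}.$$
*If $\rho=0$, they leave every bounded set. If $\rho^2b(0)>b(\pi)$, the modal equations have exponentially growing solutions for large $N$, although* (1.1) *obeys the maximum principle.*

*Proof.* These roots are the eigenvalues of $B(b,\rho)$, and the perturbation result just quoted applies. ∎

THEOREM 4.2. *Assume* (H1) *and* (H2). *Let $q^N\in Q$ and $(q^N,\rho^N(q^N))\to(q,\rho)$. Then $(q,\rho)\in\hat Q$, and $v^N(t;q^N)\to v(t;q,\rho)$ in $X$, uniformly on $[0,t^*]$.*

*Proof.* If the limiting diffusivity is zero, the resolvents converge by Theorem 4.1. If it is positive, then $\rho=0$. In that case each $\phi\in H^2\cap H_0^1$ satisfies $P^N\phi\to\phi$ in $H^2$, so that $A^N(q^N)P^N\phi\to L(q)\phi$. With (2.1), this gives strong convergence of the resolvents.

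We use the Trotter–Kato theorem [8, Thm. IX.2.16]: if semigroups have a common bound $e^{\omega t}$ and their resolvents at some $\lambda>\omega$ converge strongly to that of a semigroup with the same bound, then they converge strongly to it, uniformly on bounded intervals. Apply this to $A^N(q^N)$ extended by $-N$ on $(X^N)^\perp$. It shows that $T^N(t)=e^{tA^N(q^N)}P^N$ converges in this sense to the semigroup $T(t)$ generated by $A(q,\rho)$.

The rest follows the argument of [2, Thm. 3.1]. With $v=v(\cdot\,;q,\rho)$,
$$v^N(t)-v(t)=(T^N(t)-T(t))z+\int_0^t(T^N-T)(t-s)F(s,v(s))\,ds+\int_0^tT^N(t-s)\{F(s,v^N(s))-F(s,v(s))\}\,ds.$$
The first two terms tend to zero uniformly, since $\{F(s,v(s)):0\le s\le t^*\}$ is compact. Gronwall's inequality completes the proof. ∎

COROLLARY 4.2. *Assume* (H1), *and let $F=0$ and $q^N\to q=(0,a,b)$ in $Q$. Then $v^N(t;q^N)\to v(t;q,0)$ for all $z\in X$ and $t\ge0$ if and only if $\varepsilon_NN\log N\to\infty$.*

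*Proof.* Sufficiency is contained in Theorem 4.2. If the condition fails, then $\rho^N(q^N)\to\rho\ne0$ along a subsequence, and $B(b,\rho)$ and $B(b,0)$ generate different semigroups. ∎

*Remark 4.1.* For the equation $v_t=q_1v_{xx}+q_2v_x$ on $(0,1)$ considered in [2], with $q_2>0$, a change of scale gives
$$\rho^N=(-1)^{N+1}N^{-2Nq_1/q_2}.$$

**5. Parameter identification.** Define
$$\hat Q_\pm=\{(q,\rho)\in\hat Q:\ 0\le\pm\rho\le e^{-\kappa_*\beta(q)}\}.$$
The upper sign will refer to odd $N$ and the lower sign to even $N$.

THEOREM 5.1. *Assume* (H1)–(H3), *and let $\bar q^N$ solve* (ID$^N$).

(i) *Along each parity, $J^N(\bar q^N)\to\min_{\hat Q_\pm}J$, and every cluster point of $(\bar q^N,\rho^N(\bar q^N))$ minimizes $J$ over $\hat Q_\pm$.*

(ii) *If $\kappa_*=\infty$, every cluster point of $\bar q^N$ solves* (ID), *whatever the data. Moreover,*
$$\sup_{q\in Q^N}\ \sup_{t\le t^*}\|v^N(t;q)-v(t;q,0)\|\to0.$$

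(iii) *If $\kappa_*<\infty$, take $F=0$ and $z=1$. There are a time $t_1$ and a single observation $\hat y_1$ such that, along odd $N$, $J^N(\bar q^N)\to0$ and yet no cluster point of $\bar q^N$ solves* (ID).

*Proof.* (i) Fix the parity. If $q^N\in Q^N$, every cluster point of $(q^N,\rho^N(q^N))$ lies in $\hat Q_\pm$, by (H3).

Conversely, each $(q,\rho)\in\hat Q_\pm$ is the limit of such a sequence. To see this, keep $a$ and $b$ fixed and choose $\varepsilon_N$ as follows.

- If $\varepsilon>0$, take $\varepsilon_N=\varepsilon$.
- If $\varepsilon=\rho=0$, take $\varepsilon_N=\max(\ell_N,1/N)$.
- If $|\rho|=e^{-\kappa\beta(q)}$ with $\kappa_*\le\kappa<\infty$, take $\varepsilon_N=\max(\ell_N,\kappa/(N\log N))$.

Along any such convergent sequence, $J^N(q^N)\to J(q,\rho)$ by Theorem 4.2. Passing to the limit in $J^N(\bar q^N)\le J^N(q^N)$ along convergent subsequences of $(\bar q^N,\rho^N(\bar q^N))$ proves (i).

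(ii) Here $\hat Q_\pm=Q\times\{0\}$, which gives the first assertion. The second follows from Theorem 4.2 and compactness once $q\mapsto v(\cdot\,;q,0)$ is known to be continuous into $C([0,t^*];X)$.

Let $q_j\to q$. By the construction in (i), there are increasing $N_j$ and $q_j'\in Q^{N_j}$ such that $q_j'$ is within $1/j$ of $q_j$ and $v^{N_j}(\cdot\,;q_j')$ is within $1/j$ of $v(\cdot\,;q_j,0)$. Since $\kappa_*=\infty$, Theorem 4.2 gives $v^{N_j}(\cdot\,;q_j')\to v(\cdot\,;q,0)$. This proves the continuity.

(iii) Choose $t_1>\max_{\mathcal C}\tau(b)$ and $(q^*,\rho^*)\in\hat Q_+$ with $\rho^*>0$. Put $\hat y_1=v(t_1;q^*,\rho^*)$. This function takes finitely many positive values, so $\hat y_1\ge c_0>0$.

By (i), $J^N(\bar q^N)\to0$ along odd $N$, and every cluster point $(q,\rho)$ satisfies $v(t_1;q,\rho)=\hat y_1$. If $\varepsilon>0$, the left side belongs to $H^1_0$, which is impossible. Hence $\varepsilon=0$. Since $t_1>\tau(b)$, we get $v(t_1;q,0)=0$ and $J(q,0)=\|\hat y_1\|^2$.

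We show that this value is not minimal. For $0<\varepsilon\le1$ and a suitable $C$ independent of $\varepsilon$, the function
$$V(t,x)=\exp\Big\{\frac1{\sqrt\varepsilon}\Big(\int_x^\pi\frac{dy}{b(y)}-t\Big)+Ct\Big\}$$
is a positive supersolution of (1.1) with $V(0,\cdot)\ge1$. It tends to zero uniformly at $t=t_1$ as $\varepsilon\to0$. By the maximum principle, $0<v(t_1;(\varepsilon,a,b),0)<c_0$ on $(0,\pi)$ for small $\varepsilon>0$. For such $\varepsilon$ we have $J((\varepsilon,a,b),0)<\|\hat y_1\|^2$. ∎

If a cluster point in (i) has $\rho\neq0$, then along the corresponding subsequence the estimated diffusivity satisfies
$$\bar\varepsilon_N\sim\frac{\log(1/|\rho|)}{\beta(q)\,N\log N}\qquad(|\rho|<1).$$
Its size is then set by the number of modes. The failure can be complete, as the following example shows.

*Example 5.1.* Let $a=1$, let $b$ range over the constants in $[1,2]$, and let $\ell_N=0$. Take $F=0$, $z=1$, and the single observation $\hat y_1=1$ at $t_1=2\pi$.

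For $b=1$, both the periodic and the antiperiodic flow return the state to $1$ at time $2\pi$. By Theorem 5.1(i), $J^N(\bar q^N)\to0$ along the whole sequence. As in the proof of (iii), every cluster point of $\bar q^N$ has $\varepsilon=0$.

The true state at time $2\pi$ vanishes if $\varepsilon=0$, and lies in $(0,1]$ on $(0,\pi)$ if $\varepsilon>0$. Hence $J(q,0)\le\pi$, with equality exactly when $\varepsilon=0$. The approximate problems report a perfect fit in the limit, while every cluster point of their solutions is a global *maximizer* of the true criterion.

**6. Concluding remarks.** For (1.1), the fixed lower bound in (HQ) can be replaced by any bound $\varepsilon\ge\ell_N$ with $\ell_N\to0$ and $\ell_NN\log N\to\infty$. The estimates then converge, along subsequences, to solutions of the problem on the closed parameter set, including zero diffusivity. By Theorem 5.1(iii), no bound with a finite limit $\kappa_*$ does this for all data.

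Negative velocities are covered by the reflection $x\mapsto\pi-x$. We have not treated velocities that vanish somewhere, or pointwise observations. The compactness argument in Lemma 3.3 also gives no rate of convergence. In particular, when the mesh Péclet number stays bounded, we prove that the recirculation disappears but do not determine how fast.
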